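\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{From Local to Global Optimality in $L_1/L_2$ Sparse Recovery:\\ Exact Orders, Constants, and Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how local and global optimality of sparse vectors are related in the constrained $L_1/L_2$ model. Rahimi, Wang, Dong, and Lou proved that a null space property with constant $s+1$ makes every $s$-sparse vector a local minimizer. We show that this conclusion alone, with no assumption on the matrix, makes every $k$-sparse vector the unique global minimizer once $s\ge(2\sqrt k-1)^2$ for $k\ge5$, or $s\ge k+1$ for $k\le4$. These orders are optimal for every $k$. We also replace the constant $s+1$ by its optimal values, which for $s\ge2$ are $\max\{1,(\sqrt s-1)/2\}$ for local optimality and $\max\{1,\sqrt s-1\}$ for global optimality. Between the two thresholds, and for constants at least $2$, we find the optimal radius of local optimality of each signal in closed form. The same formula gives the widest box constraint that restores exact recovery.
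\end{abstract}

\section{Introduction}
Given $A\in\R^{m\times n}$ with $m<n$, compressed sensing asks to recover a vector $x$ from $Ax$, knowing that the number $\|x\|_0$ of its nonzero entries is small. The standard convex model is
\begin{equation}\label{eq:l1}
\min_{y\in\R^n}\|y\|_1\quad\text{s.t.}\quad Ay=Ax .
\end{equation}
Its success is governed by the null space of $A$. For $S\subset[n]:=\{1,\dots,n\}$, let $\bar S$ be the complement of $S$ and $v_S$ the restriction of $v$ to $S$. For $1\le s\le n$, let $\|v\|_{(s)}$ be the sum of the $s$ largest numbers $|v_i|$.

\begin{definition}
The null space constant of order $s$ is
\[
\Gamma_s(A):=\min\left\{\frac{\|v\|_1}{\|v\|_{(s)}}\ :\ v\in\ker(A)\setminus\{0\}\right\}.
\]
Thus $\Gamma_s(A)-1$ is the largest $c$ such that $c\|v_S\|_1\le\|v_{\bar S}\|_1$ for all $v\in\ker(A)$ and $|S|\le s$.
\end{definition}

The \emph{null space property} (NSP) of order $s$ is the inequality $\Gamma_s(A)>2$. It holds exactly when \eqref{eq:l1} recovers all $s$-sparse vectors \cite{CDD,FR}.

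A scale-invariant alternative to \eqref{eq:l1} is the $L_1/L_2$ model \cite{YEX,RWDL},
\begin{equation}\label{eq:model}
\min_{y\neq0}\ r(y):=\frac{\|y\|_1}{\|y\|_2}\quad\text{s.t.}\quad Ay=Ax .
\end{equation}
The main theorem of Rahimi, Wang, Dong, and Lou \cite{RWDL} states that every nonzero $s$-sparse $x$ is a local minimizer of \eqref{eq:model} under their \emph{strong null space property} (sNSP), which reads $\Gamma_s(A)\ge s+2$. Xu, Narayan, Tran, and Webster \cite{XNTW} introduced the quantity
\begin{equation}\label{eq:kappa}
\kappa(x):=\frac{\|x\|_1\|x\|_\infty}{\|x\|_2^2}\le\frac{\sqrt{\|x\|_0}+1}{2}
\end{equation}
and weakened the hypothesis to $\Gamma_s(A)>\sqrt s+2$; see \cite[Corollary 3.2 and Remark 3.5]{XNTW}. The best condition of this type known to us is due to Yu and Huang \cite[Theorem 3.2]{YH}. They require $\Gamma_s(A)>\kappa(x)+2$, or uniformly $\Gamma_s(A)>(\sqrt s+5)/2$. In all three works the radius of local optimality is at most the smallest nonzero $|x_i|$, and the lack of a uniform radius is pointed out in \cite{XNTW}.

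Global optimality has been studied through a different quantity. It is shown in \cite[Theorem 4.1]{XNTW} that \eqref{eq:model} recovers all nonzero $s$-sparse vectors if
\begin{equation}\label{eq:ratio}
r(v)>3\sqrt s\qquad\text{for all } v\in\ker(A)\setminus\{0\};
\end{equation}
see \cite{ZY,YH} for other norm ratios and for noisy data. These results leave open the best constants, and they do not say whether local optimality has any global consequence.

In this paper, we settle both questions. First, the optimal uniform conditions are
\[
\Gamma_s(A)>\max\Big\{2,\frac{\sqrt s+1}{2}\Big\}\quad\text{(local)},\qquad
\Gamma_s(A)>\max\{2,\sqrt s\}\quad\text{(global)}.
\]
In particular, the ordinary NSP guarantees local optimality precisely for $s\le9$, and global optimality precisely for $s\le4$. Between the two thresholds, provided $\Gamma_s(A)\ge3$, every feasible vector that beats $x$ has an entry exceeding $\|x\|_\infty$ by an explicit and optimal margin.

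Second, we prove a local-to-global principle that involves no null space constant. Whenever the conclusion of the theorem in \cite{RWDL} holds at order $s$, exact recovery holds at an order of about $s/4$. We find the exact relation between the two orders.

Section~\ref{sec:main} gives an example and the main statements. Section~\ref{sec:variants} treats box constraints and noise, and Section~\ref{sec:sharp} shows that the constants, radii, and orders cannot be improved. Section~\ref{sec:concl} concludes, and the two main theorems are proved in the appendices.

\section{Optimality in the $L_1/L_2$ model}\label{sec:main}
A small example already separates local from global optimality. We present it before the general theory.

\subsection{Toy example}
Let $a\in\R^{19}$ consist of four entries $1$ followed by fifteen entries $-1$, and let $A=[a,\ 10I_{19}]\in\R^{19\times20}$. The null space is spanned by
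\[
v=(10,-1,-1,-1,-1,1,\dots,1)^T,
\]
so $\Gamma_s(A)=29/(9+s)$ and the NSP holds for $s\le5$. Since $\Gamma_s(A)<3$ and $r(v)=29/\sqrt{119}<3$, none of the earlier $L_1/L_2$ conditions quoted above applies, even for $s=1$.

By Corollary~\ref{cor:uniform} below, every nonzero $4$-sparse vector is the unique global minimizer of \eqref{eq:model}, and every nonzero $5$-sparse vector is a strict local minimizer. Global optimality does fail at order $5$: for $x=(1,1,1,1,1,0,\dots,0)^T$ we have $r(x+v)^2=676/136<5=r(x)^2$.

\subsection{Theoretical properties}
Note that $1\le\kappa(x)\le r(x)\le\sqrt{\|x\|_0}$. For $\Gamma\ge\kappa(x)$, define
\begin{equation}\label{eq:tstar}
t^*(x,\Gamma):=\frac{2\,(\Gamma-\kappa(x))}{r(x)^2-\Gamma^2}\,\|x\|_1\quad\text{if }\Gamma<r(x),
\qquad t^*(x,\Gamma):=+\infty\quad\text{otherwise}.
\end{equation}
Our first theorem describes what the null space constant guarantees for a given signal. It is proved in Appendix~\ref{app:A}.

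\begin{theorem}\label{thm:const}
Let $x\ne0$ be $s$-sparse and let $\Gamma=\Gamma_s(A)$. A vector $y\ne x$ with $Ay=Ax$ satisfies $r(y)>r(x)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\Gamma>\max\{2,r(x)\}$;
\item[(ii)] $\Gamma>\bar\kappa:=\max\{2,\kappa(x)\}$ and $\displaystyle\|y-x\|_\infty<\frac{2\|x\|_2}{r(x)}\Big(1-\frac{\bar\kappa}{\Gamma}\Big)$;
\item[(iii)] $\Gamma\ge3$, $\Gamma>\kappa(x)$, and $\|y\|_\infty<\|x\|_\infty+t^*(x,\Gamma)$.
\end{enumerate}
\end{theorem}

In all three cases $Ax\neq0$, so $r(y)$ is defined. The region in (iii) contains the ball $\|y-x\|_2<t^*(x,\Gamma)$. Neither radius involves the smallest entry of $x$. Combining the theorem with \eqref{eq:kappa} and $r(x)\le\sqrt s$ gives the uniform statement.

\begin{corollary}\label{cor:uniform}
Every nonzero $s$-sparse $x$ is
\begin{enumerate}
\item[(i)] a strict local minimizer of \eqref{eq:model} if $\Gamma_s(A)>\max\{2,(\sqrt s+1)/2\}$;
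\item[(ii)] the unique global minimizer of \eqref{eq:model} if $\Gamma_s(A)>\max\{2,\sqrt s\}$.
\end{enumerate}
In particular, the sNSP implies unique global optimality for every $s$.
\end{corollary}

Next we drop all assumptions on $\Gamma_s(A)$ and take the conclusion of \cite{RWDL} as the hypothesis.

\begin{definition}
The matrix $A$ has the \emph{local optimality property} (LOP) of order $s\le n$ if every nonzero $s$-sparse $x$ is a local minimizer of \eqref{eq:model}.
\end{definition}

\begin{theorem}\label{thm:l2g}
Let $s^*(k)=k+1$ for $1\le k\le4$, and $s^*(k)=\lceil(2\sqrt k-1)^2\rceil$ for $k\ge5$. If $A$ has the LOP of order $s^*(k)$, then every nonzero $k$-sparse $x$ is the unique global minimizer of \eqref{eq:model}.
\end{theorem}

The sequence $s^*(k)$ begins with $2,3,4,5,13,16,19,22,25$, and none of its terms can be lowered (Proposition~\ref{prop:order}). The proof of Theorem~\ref{thm:l2g} is in Appendix~\ref{app:B}.

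We use two elementary tools throughout. The first is the standard duality inequality for $\|\cdot\|_{(s)}$:
\begin{equation}\label{eq:dual}
\sum_i w_i|v_i|\le\max\{\|w\|_\infty,\ \|w\|_1/s\}\,\|v\|_{(s)},\qquad w\in\R^n_+ .
\end{equation}
The second is the one-sided directional derivative of $r$, which also underlies \cite{RWDL} and \cite[Remark 3.5]{XNTW}. For $x\neq0$ with support $S$, put $p_i(x)=\|x\|_1|x_i|/\|x\|_2^2$. Then
\begin{gather}
\sum_i p_i(x)=\sum_i p_i(x)^2=r(x)^2,\label{eq:p}\\
\|x\|_2\,r'(x;v)=\|v_{\bar S}\|_1+\sum_{i\in S}\big(1-p_i(x)\big)\sign(x_i)\,v_i .\label{eq:der}
\end{gather}
Identity \eqref{eq:p} gives $\sum_{i\in S}(p_i(x)-\frac12)^2=|S|/4$. This explains the bound in \eqref{eq:kappa}, since $\kappa(x)=\max_ip_i(x)$.

\begin{remark}
Taking $w_i=|v_i|$ in \eqref{eq:dual} gives $r(v)\ge\min\{\Gamma,\sqrt{s\Gamma}\}$ on $\ker(A)\setminus\{0\}$, where $\Gamma=\Gamma_s(A)$. The known criterion \eqref{eq:ratio} therefore yields global optimality for $\Gamma>\max\{9,3\sqrt s\}$, to be compared with $\max\{2,\sqrt s\}$ above. Since \eqref{eq:ratio} measures a different feature of the null space, we do not claim that Corollary~\ref{cor:uniform} contains it.
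\end{remark}

The next proposition extracts from the LOP the inequalities needed for Theorem~\ref{thm:l2g}.

\begin{prop}\label{prop:lop}
Let $A$ have the LOP of order $s\ge2$. Let $|T|\le s$, and let $q\in\R_+^T\setminus\{0\}$ satisfy $\sum_iq_i^2=\sum_iq_i$. Then
\begin{equation}\label{eq:lop}
\sum_{i\in T}\max\{q_i,2-q_i\}\,|v_i|\le\|v\|_1\qquad\text{for all }v\in\ker(A).
\end{equation}
Moreover, $A$ has the NSP of order $s-1$.
\end{prop}

\begin{proof}
For $\theta>0$, let $x$ be supported on $T$ with $|x_i|=q_i+\theta$. Choose its signs so that $(q_i-1)\sign(x_i)v_i\ge0$. As $\theta\to0$, we have $p_i(x)\to q_i$. Since $r'(x;v)\ge0$, formula \eqref{eq:der} gives
\[
\sum_{i\in T}|q_i-1|\,|v_i|\le\|v_{\bar T}\|_1 .
\]
Adding $\|v_T\|_1$ to both sides yields \eqref{eq:lop}.

Now let $v\in\ker(A)\setminus\{0\}$ and $|S|=s-1$, and let $j$ maximize $|v_j|$ over $\bar S$. Taking $T=S\cup\{j\}$ and $q=e_j$ gives $\|v_S\|_1+|v_j|\le\|v_{\bar S}\|_1$. If $v_j=0$, then $v_{\bar S}=0$ and hence $v=0$, which is excluded. Thus $\|v_S\|_1<\|v_{\bar S}\|_1$.
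\end{proof}

We close this section by showing that a large null space constant also forces all other local minimizers to be far less sparse than $x$.

\begin{prop}
Let $x\ne0$ be $s$-sparse and $\Gamma=\Gamma_s(A)>2$. Any local minimizer $y\ne x$ of \eqref{eq:model} satisfies $r(y)\ge\min\{\Gamma,\sqrt{(\Gamma-2)s}\}$. Under the sNSP, it follows that $\|y\|_0\ge s^2$.
\end{prop}

\begin{proof}
Let $v=y-x$ and let $S$ be the support of $x$. Put $w_i=1+|p_i(y)-1|$ on $S$ and $w_i=p_i(y)$ on $\bar S$. Since $v_{\bar S}=y_{\bar S}$, formula \eqref{eq:der} at $y$ gives
\[
0\le\|y\|_2\,r'(y;-v)\le\sum_iw_i|v_i|-\|v\|_1 .
\]
By \eqref{eq:p}, $\|w\|_\infty\le\max\{2,r(y)\}$ and $\|w\|_1\le r(y)^2+2s$. Hence \eqref{eq:dual} yields $\Gamma\le\max\{r(y),\,2+r(y)^2/s\}$, which is the first claim. If $\Gamma\ge s+2$, then $\|y\|_0\ge r(y)^2\ge s^2$.
\end{proof}

\section{Variants of the model}\label{sec:variants}

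\subsection{$L_1/L_2$ with box constraint}
It was observed in \cite{RWDL} that the ratio model can fail by creating one spuriously large entry, and a box constraint was proposed as a remedy. Theorem~\ref{thm:const}(iii) says that, under its hypotheses on $\Gamma$, every failure involves such an entry. It can be restated as follows.

\begin{corollary}\label{cor:box}
Let $x\ne0$ be $s$-sparse, and let $\Gamma=\Gamma_s(A)$ satisfy $\Gamma\ge3$ and $\Gamma>\kappa(x)$. If $\|x\|_\infty\le d<\|x\|_\infty+t^*(x,\Gamma)$, then $x$ is the unique global solution of
\[
\min_y\ r(y)\quad\text{s.t.}\quad Ay=Ax,\quad y\in[-d,d]^n .
\]
\end{corollary}

The sparse recovery experiments of \cite{RWDL} use $d=\|x\|_\infty$. For this choice and $s\ge25$, the local condition $\Gamma_s(A)>(\sqrt s+1)/2$ already gives global recovery of all nonzero $s$-sparse vectors.

\subsection{$L_1/L_2$ with noise}
The global condition also tolerates noise and sparsity defects. Let $\sigma_s(x)=\|x\|_1-\|x\|_{(s)}$, and let $\beta$ be the $L_2\to L_1$ operator norm of the pseudoinverse $A^\dagger$.

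\begin{prop}
Let $x\neq0$ satisfy $r(x)\le\sqrt s$, and suppose that $\Gamma=\Gamma_s(A)>\ell:=\max\{2,r(x)\}$. Every $y\ne0$ with $r(y)\le r(x)$ satisfies
\[
\|y-x\|_1\le\frac{\Gamma(\ell+1)\,\sigma_s(x)+\ell(\Gamma+1)\,\beta\,\|Ay-Ax\|_2}{\Gamma-\ell}.
\]
\end{prop}

\begin{proof}
Let $v=y-x$ and $u=A^\dagger Av$. Since $v-u\in\ker(A)$,
\[
\|v\|_{(s)}\le\frac{\|v\|_1+\|u\|_1}{\Gamma}+\|u\|_1 .
\]
Insert this into Lemma~\ref{lem:global} and use $\|u\|_1\le\beta\|Av\|_2$.
\end{proof}

If $\|Ax-b\|_2\le\epsilon<\|b\|_2$, the bound applies to any minimizer $y$ of $r$ subject to $\|Ay-b\|_2\le\epsilon$, with $\|Ay-Ax\|_2\le2\epsilon$.

\section{Validations of sharpness}\label{sec:sharp}
The extremal null vectors consist of one spike and a widely spread tail. To obtain examples with few rows, we use the theorem of Kashin and Garnaev--Gluskin \cite{K,GG}. It provides an absolute constant $C$ such that, for all $1\le m<n$, some $B\in\R^{m\times n}$ satisfies $\|h\|_2\le C\sqrt{\log(en/m)/m}\,\|h\|_1$ on $\ker(B)$.

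\begin{lemma}\label{lem:test}
Fix $s\ge1$, $1<\Gamma<\Gamma'$, and $\epsilon>0$. For all large $n$, there are a matrix $A$ with $n$ columns and $O(\log n)$ rows, and a vector $u$ supported outside $[s]$, such that
\[
\Gamma_s(A)>\Gamma,\qquad e_1+u\in\ker(A),\qquad\|u\|_1=\Gamma'-1,\qquad\|u\|_2\le\epsilon .
\]
The implied constant depends only on the fixed parameters.
\end{lemma}

\begin{proof}
Let $c=\Gamma'-1$ and fix a large integer $N$. Choose $B$ with columns indexed by $2,\dots,n$ and $O(N\log n)$ rows, such that $\|h\|_2\le\|h\|_1/(2\sqrt N)$ on $\ker(B)$. Let $u$ equal $c/N$ on a set $U$ of $N$ indices outside $[s]$, and $0$ elsewhere. Put $A=[-Bu,\ B]$.

Every null vector of $A$ has the form $v=\alpha e_1+f$, where $f=\alpha u+h$ and $h\in\ker(B)$. Since $\|h_U\|_1\le\sqrt N\|h\|_2\le\|h\|_1/2$, we have
\[
\|f\|_1\ge c|\alpha|-\|h_U\|_1+\|h_{\bar U}\|_1\ge c|\alpha| .
\]
It follows that $\|h\|_1\le2\|f\|_1$, and then that $\|f\|_2\le c|\alpha|/\sqrt N+\|h\|_2\le2\|f\|_1/\sqrt N$. Therefore
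\[
\|v\|_{(s)}\le|\alpha|+\sqrt s\,\|f\|_2\le\Big(\frac1{\Gamma'}+2\sqrt{s/N}\Big)\|v\|_1 .
\]
For $N$ large enough, $\Gamma_s(A)>\Gamma$ and $\|u\|_2=c/\sqrt N\le\epsilon$.
\end{proof}

We now show that $\kappa(x)$, $r(x)$, and $t^*(x,\Gamma)$ are the correct quantities for each individual signal. Vectors in $\R^s$ are padded with zeros.

\begin{prop}\label{prop:sharp}
Let $x\in\R^s\setminus\{0\}$ and $\Gamma>1$. In each case below and for all large $n$, some matrix $A$ with $O(\log n)$ rows and $\Gamma_s(A)>\Gamma$ has the stated property.
\begin{enumerate}
\item[(i)] If $\Gamma<\kappa(x)$: the vector $x$ is not a local minimizer of \eqref{eq:model}.
\item[(ii)] If $\kappa(x)\le\Gamma<r(x)$ and $t>t^*(x,\Gamma)$: some feasible $y$ satisfies $\|y-x\|_2<t$ and $r(y)<r(x)$.
\item[(iii)] If $s\ge2$ and $\Gamma<2$: some $2$-sparse vector is not a local minimizer.
\end{enumerate}
\end{prop}

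\begin{proof}
After a signed permutation, assume $x_1=\|x\|_\infty$. Write $r=r(x)$ and $\kappa=\kappa(x)$. Take $A$ and $v=e_1+u$ from Lemma~\ref{lem:test}. Since $\|v\|_2\ge1$, for $d>0$ we have
\begin{align*}
\|x+dv\|_1^2-r^2\|x+dv\|_2^2
&\le(\|x\|_1+\Gamma'd)^2-r^2\big(\|x\|_2^2+2d\|x\|_\infty+d^2\big)\\
&=d\,\big[\,2(\Gamma'-\kappa)\|x\|_1-(r^2-\Gamma'^2)\,d\,\big].
\end{align*}
For (i), choose $\Gamma'\in(\Gamma,\kappa)$. The bracket is then negative for all $d>0$.

For (ii), fix $d\in(t^*(x,\Gamma),t)$. Choose $\Gamma'\in(\Gamma,r)$ with $t^*(x,\Gamma')<d$, so that the bracket is negative. Then choose $\epsilon$ so small that $d\|v\|_2<t$.

For (iii), choose $\Gamma'\in(\Gamma,2)$ and consider $\tilde x=e_2-\theta e_1$ with $\theta>0$. By \eqref{eq:der}, $\|\tilde x\|_2\,r'(\tilde x;v)=\Gamma'-2+p_1(\tilde x)$, which is negative for small $\theta$.
\end{proof}

Part (ii) shows that the radius in Theorem~\ref{thm:const}(iii) and the box in Corollary~\ref{cor:box} cannot be enlarged. Moreover, in $\R^s$ we have
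\[
\kappa(\sqrt s+1,1,\dots,1)=\frac{\sqrt s+1}{2},\qquad r(1,\dots,1)=\sqrt s .
\]
Hence neither threshold in Corollary~\ref{cor:uniform} can be lowered for any $s\ge2$. For $s=1$, local optimality is automatic, while $A=[1,\ 1]$ has $\Gamma_1(A)=2$ and uniqueness fails.

\begin{prop}\label{prop:order}
For every $k\ge1$, there is a matrix with the LOP of order $s^*(k)-1$ for which some nonzero $k$-sparse $x$ is not the unique global minimizer of \eqref{eq:model}.
\end{prop}

\begin{proof}
For $k=1$, take $A=[1,\ 1]$.

For $2\le k\le4$, let $\ker(A)$ be spanned by $v=(1,\dots,1)\in\R^{2k-1}$. Let $x\neq0$ have support $S$ with $|S|\le k$. Write $p_i=p_i(x)$ and $Q=\{i\in S:p_i<1\}$. By \eqref{eq:p}, $Q\ne S$, and if $Q$ is empty then $p_i=1$ on $S$. If $Q$ is nonempty, then
\[
\sum_{S\setminus Q}(p_i-1)\le\sum_{S\setminus Q}p_i(p_i-1)=\sum_Qp_i(1-p_i)<\sum_Qp_i ,
\]
so $\sum_S|p_i-1|<|Q|$. In both cases $\sum_S|p_i-1|<k-1\le\|v_{\bar S}\|_1$. By \eqref{eq:der}, $r'(x;\pm v)>0$, and the LOP of order $k$ follows. However, if $x$ has $k$ entries equal to $1$ and the rest zero, then $r(x-v)=\sqrt{k-1}<r(x)$.

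For $k\ge5$, put $s=s^*(k)-1\ge k$. Since $s<(2\sqrt k-1)^2$, we can choose $\Gamma$ with
\[
\max\{2,(\sqrt s+1)/2\}<\Gamma<\sqrt k .
\]
Apply Proposition~\ref{prop:sharp}(ii) to the vector $x$ with $k$ entries equal to $1$ and the rest zero. The resulting matrix has the LOP of order $s$ by Corollary~\ref{cor:uniform}(i), but $x$ is not a global minimizer.
\end{proof}

\section{Conclusions and future works}\label{sec:concl}
We have found the exact order at which local optimality of sparse vectors forces global optimality in the $L_1/L_2$ model. We have also replaced the sNSP by optimal null space conditions, and obtained the optimal radius and box width when $\Gamma_s(A)\ge3$. For $2<\Gamma_s(A)<3$, Theorem~\ref{thm:const}(ii) gives a radius that we do not claim to be optimal, and the best one remains to be found. It would also be interesting to know whether Theorem~\ref{thm:l2g} has an analogue for the ratio model on image gradients.

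\appendix
\section{Proof of Theorem~\ref{thm:const}}\label{app:A}
In both appendices, $x$ and $y$ are nonzero vectors with $r(y)\le r:=r(x)$. We write $t_+=\max\{t,0\}$ and
\[
v=y-x,\qquad\xi_i=|x_i|,\qquad\eta_i=|y_i|,\qquad z_i=|v_i|,\qquad X=\|x\|_2,\qquad Y=\|y\|_2 .
\]
Thus $\|x\|_1=rX$ and $\|y\|_1\le rY$. Put $c_i=(z_i+\xi_i-\eta_i)/2$. The triangle inequalities among $\xi_i,\eta_i,z_i$ give
\begin{equation}\label{eq:c}
0\le c_i\le\min\{\xi_i,z_i\},\qquad c_i+\eta_i-\xi_i\le z_i .
\end{equation}
Summing the identity $z_i=\eta_i-\xi_i+2c_i$ gives
\begin{equation}\label{eq:basic}
\|v\|_1\le r(Y-X)+2\sum_ic_i .
\end{equation}

The global argument in \cite{XNTW,ZY} bounds $Y-X$ by $\|v\|_2$. The first lemma rests on a different bound, in which the small entries of $y$ do not appear. It does not require $x$ to be sparse.

\begin{lemma}\label{lem:global}
If $r\le\sqrt s$ and $\ell=\max\{2,r\}$, then $\|v\|_1\le\ell\,\|v\|_{(s)}+(\ell+1)\,\sigma_s(x)$.
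\end{lemma}

\begin{proof}
Let $S$ index the $s$ largest $\xi_i$, and let $\sigma=\|x_{\bar S}\|_1=\sigma_s(x)$. We show that, for every $\tau>0$,
\begin{equation}\label{eq:tau}
\|v\|_1\le\ell\Big(s\tau+\sum_i(z_i-\tau)_+\Big)+(\ell+1)\sigma .
\end{equation}
The lemma follows by letting $\tau$ tend to the $s$th largest $z_i$. After scaling $x$ and $y$ together, we may take $\tau=1$. Define
\[
\bar\xi_i=\max\{\xi_i,1\},\quad\bar\eta_i=\max\{\eta_i,1\},\quad
\Delta=\sum_{i\in S}(1-\xi_i)_+,\quad K=\sum_{i=1}^n(\bar\eta_i-\bar\xi_i)_+ .
\]

\emph{Step 1: a bound on $Y-X$.} Consider
\[
G(u)=\Big(\frac{r^2}{4}+\sum_{i=1}^nu_i(u_i-1)\Big)^{1/2},\qquad u\in[1,\infty)^n .
\]
Since $r\ge1$, we have $G(u)\ge u_i-\frac12$. Hence $\partial_iG=(u_i-\frac12)/G\in[0,1]$, and
\begin{equation}\label{eq:lip}
G(\bar\eta)\le G(\bar\xi)+K .
\end{equation}
The two values of $G$ satisfy
\begin{align*}
G(\bar\eta)^2&\ge r^2/4+Y^2-\|y\|_1\ge(Y-r/2)^2,\\
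G(\bar\xi)^2&=(X-r/2)^2+\sum_i\xi_i(1-\xi_i)_+\le(X-r/2)^2+X\Delta+\sigma .
\end{align*}
By the triangle inequality, $X+\Delta\ge\|\bar\xi_S\|_2\ge\sqrt s\ge r$. So $H:=X+\Delta-r/2$ satisfies $H\ge r/2$ and
\[
H^2-(X-r/2)^2=\Delta(2X+\Delta-r)\ge X\Delta .
\]
Therefore $G(\bar\xi)^2\le H^2+\sigma\le(H+\sigma/r)^2$. Now \eqref{eq:lip} gives
\begin{equation}\label{eq:YX}
Y-X\le\Delta+K+\sigma/r .
\end{equation}

\emph{Step 2: summation over coordinates.} By \eqref{eq:basic} and \eqref{eq:YX},
\[
\|v\|_1\le\ell\Big(\Delta+K+\sum_ic_i\Big)+\sigma .
\]
For every $i$, \eqref{eq:c} implies
\[
(1-\xi_i)_++(\bar\eta_i-\bar\xi_i)_++c_i=\max\{\xi_i,\eta_i,1\}-\xi_i+c_i\le1+(z_i-1)_+ .
\]
We use this as it stands for $i\in S$. For $i\notin S$, we use its consequence $(\bar\eta_i-\bar\xi_i)_++c_i\le\xi_i+(z_i-1)_+$. Summing over $i$, we obtain
\[
\Delta+K+\sum_ic_i\le s+\sum_i(z_i-1)_++\sigma,
\]
which proves \eqref{eq:tau}.
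\end{proof}

For the radii, we turn \eqref{eq:basic} into a weighted inequality.

\begin{lemma}\label{lem:secant}
Let $x$ have support $S$ with $|S|\le s$. Put $I=\{i:\eta_i>\xi_i\}$, $Z=\big(\sum_i\max\{\xi_i,\eta_i\}^2\big)^{1/2}$, and $\pi_i=r(\xi_i+\eta_i)/(X+Z)$. Define
\[
w_i=\begin{cases}
\pi_i,&i\in I\setminus S,\\
\max\{\pi_i,1\},&i\in I\cap S,\\
2,&i\in S\setminus I,\\
0,&\text{otherwise}.
\end{cases}
\]
Then $\|v\|_1\le\sum_iw_iz_i$ and $\|w\|_1<3s$.
\end{lemma}

\begin{proof}
We have $Z\ge\max\{X,Y\}$ and $r(Z-X)=\sum_{i\in I}\pi_i(\eta_i-\xi_i)$. Also $c_i=0$ outside $S$. Hence \eqref{eq:basic} gives
\[
\|v\|_1\le\sum_{i\in I}\big[\pi_i(\eta_i-\xi_i)+2c_i\big]+\sum_{i\in S\setminus I}2c_i .
\]
Each term is at most $w_iz_i$, because $z_i=\eta_i-\xi_i+2c_i$ and $0\le c_i\le z_i$.

Next, $\sum_I\pi_i\le r^2(X+Y)/(X+Z)\le s$. If $I$ meets $S$, this gives $\|w\|_1\le3s-1$. Otherwise $\sum_I\pi_i\le r^2Y/(X+Z)<s$, and again $\|w\|_1<3s$.
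\end{proof}

With these two lemmas in hand, we prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Suppose that $y\neq x$, $Ay=Ax$, and $r(y)\le r(x)$. Then $0<\Gamma\|v\|_{(s)}\le\|v\|_1$. We show that none of (i)--(iii) can hold. Write $M=\|x\|_\infty$ and $\kappa=\kappa(x)=rM/X$.

(i) Since $\sigma_s(x)=0$, Lemma~\ref{lem:global} gives $\Gamma\le\max\{2,r\}$.

(ii) In Lemma~\ref{lem:secant}, we have $\pi_i\le r\xi_i/X+\delta$ with $\delta=r\|v\|_\infty/(2X)$. Thus $w_i\le\bar\kappa+\delta$ on $S$ and $w_i\le\delta$ on $\bar S$. It follows that
\[
\|v\|_1\le\bar\kappa\|v_S\|_1+\delta\|v\|_1\le(\bar\kappa/\Gamma+\delta)\|v\|_1 .
\]
So $\delta\ge1-\bar\kappa/\Gamma$, contrary to (ii).

(iii) Assume $\Gamma\ge3$ and $\Gamma>\kappa$. In Lemma~\ref{lem:secant} we have $\|w\|_1/s<\Gamma$, so \eqref{eq:dual} forces $w_j\ge\Gamma$ for some $j$. As $\Gamma>2$, this means that $j\in I$ and $\pi_j\ge\Gamma$.

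If $\eta_j\le M$, then $\pi_j\le rM/X=\kappa<\Gamma$, which is impossible. Hence $\eta_j=M+d$ with $d>0$. Put $W=(X^2+2Md+d^2)^{1/2}$. Since $\xi_j\le M$, we have $Z^2\ge X^2+\eta_j^2-\xi_j^2\ge W^2$. Therefore
\[
\Gamma\le\pi_j\le\frac{r(2M+d)}{X+W}=\frac{r(W-X)}{d}.
\]
Squaring $rX+\Gamma d\le rW$, and using $rX=\|x\|_1$ and $r^2M=\kappa\|x\|_1$, we obtain
\[
(r^2-\Gamma^2)\,d\ge2(\Gamma-\kappa)\|x\|_1>0 .
\]
Thus $\Gamma<r$ and $\|y\|_\infty\ge M+d\ge M+t^*(x,\Gamma)$, contrary to (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:l2g}}\label{app:B}
Starting from a vector $y$ that competes with a $k$-sparse $x$, we construct a vector $q$ that violates \eqref{eq:lop}. For $|T|=s$, the constraint on $q$ reads $\sum_i(q_i-\frac12)^2=s/4$. This suggests assigning to a weight $t\ge0$ the cost
\[
\chi(t)=\begin{cases}(t-\frac32)_+^2,&t\le2,\\[2pt](t-\frac12)^2,&t>2.\end{cases}
\]
The following lemma produces weights of small total cost.

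\begin{lemma}\label{lem:cost}
If $x$ is $k$-sparse, then there is $w\in\R_+^n$ such that
\[
\|v\|_1\le\sum_iw_iz_i,\qquad\|w\|_1\le3k,
\]
and either $\|w\|_\infty\le2$ or $\sum_i\chi(w_i)<(\sqrt k-\frac12)^2$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $x$. Put $\rho=r(y)\le r\le\sqrt k$ and $p_i=p_i(y)=\rho\eta_i/Y$. Then
\[
\sum_i(p_i-1)\eta_i=0,\qquad\sum_{i\in S}p_i\xi_i\le\rho X\le\sum_{i\in S}\xi_i .
\]
By the second relation, there is $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:orth}
\sum_{i\in S}g_i\xi_i=0,\qquad\text{where } g_i:=(p_i-1)_+-\lambda(1-p_i)_+ .
\end{equation}
Since $g_i\ge p_i-1$ and $\eta_i=z_i$ on $\bar S$, the first relation gives
\[
0\le\sum_{i\notin S}(p_i-1)z_i+\sum_{i\in S}g_i(\eta_i-\xi_i)\le\sum_{i\notin S}(p_i-1)z_i+\sum_{i\in S}|g_i|z_i .
\]
Hence $\|v\|_1\le\sum_iw_iz_i$, where $w_i=1+|g_i|$ on $S$ and $w_i=p_i$ on $\bar S$. Note that $w_i=p_i$ when $p_i\ge1$, and $w_i\le1+\lambda\le2$ when $p_i<1$. By \eqref{eq:p}, $\|w\|_1\le\rho^2+2k\le3k$.

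It remains to bound the cost when $w_j=p_j>2$ for some $j$. We distinguish two cases.

\medskip\noindent
\emph{Case 1: $\lambda\le\frac12$.} Let $P=\{i:p_i\ge1\}$. Outside $P$ we have $w_i\le\frac32$, so $\chi(w_i)=0$. For $a,b\ge1$,
\[
(a-\tfrac12)^2+(b-\tfrac12)^2\le\big(\sqrt{a^2+b^2}-\tfrac12\big)^2,
\]
because $a+b-\sqrt{a^2+b^2}\ge2-\sqrt2>\frac14$. Applying this repeatedly gives
\[
\sum_i\chi(w_i)\le\sum_{i\in P}(p_i-\tfrac12)^2\le(\|p_P\|_2-\tfrac12)^2 .
\]
Since $\sum_ip_i(p_i-1)=0$ and $p_j>2$, some $p_i$ lies in $(0,1)$. Thus $2<\|p_P\|_2<\rho\le\sqrt k$, and the strict bound follows.

\medskip\noindent
\emph{Case 2: $\lambda>\frac12$.} By \eqref{eq:orth}, $3rX=\sum_{i\in S}(3+g_i)\xi_i$. The Cauchy--Schwarz inequality gives
\[
9\sum_ip_i^2=9\rho^2\le9r^2\le\sum_{i\in S}(3+g_i)^2 .
\]
Consequently $\sum_i\chi(w_i)\le\sum_iE_i$, where
\[
E_i=\chi(w_i)+\frac{(3+g_i)^2-9p_i^2}{8}\quad(i\in S),\qquad
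E_i=\chi(p_i)-\frac{9p_i^2}{8}\quad(i\notin S).
\]
We bound these terms separately.
\begin{itemize}
\item Let $i\notin S$. Then $E_i\le0$. If $p_i>2$, then $E_i\le\frac14-p_i<-\frac74$.
\item Let $i\in S$ and $p_i\ge1$. Then
\[
E_i\le(p_i-\tfrac12)^2+\frac{(p_i+2)^2-9p_i^2}{8}=\frac34-\frac{p_i}{2}.
\]
This is at most $\frac14$, and it is less than $-\frac14$ if $p_i>2$.
\item Let $i\in S$ and $p_i<1$. Then $\mu=-g_i$ lies in $[(1-p_i)/2,\,1]$, and
\[
E_i=(\mu-\tfrac12)_+^2+\frac{(3-\mu)^2-9p_i^2}{8}
\]
is convex in $\mu$. At $\mu=1$ it is at most $\frac34$. At $\mu=(1-p_i)/2$ it equals $(25+10p_i-35p_i^2)/32$, whose maximum is $\frac{45}{56}$, attained at $p_i=\frac17$. Hence $E_i\le\frac{45}{56}$.
\end{itemize}
If $j\in S$, these bounds give
\[
\sum_iE_i\le\frac{45}{56}(k-1)-\frac14 .
\]
If $j\notin S$, they give $\sum_iE_i\le\frac{45}{56}k-\frac74$, which is smaller still. Finally,
\[
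\Big(\sqrt k-\frac12\Big)^2-\Big(\frac{45}{56}(k-1)-\frac14\Big)=\frac{11k-56\sqrt k+73}{56}>0,
\]
since $56^2=3136<3212=4\cdot11\cdot73$.
\end{proof}

We can now complete the argument.

\begin{proof}[Proof of Theorem~\ref{thm:l2g}]
Let $s=s^*(k)$. By Proposition~\ref{prop:lop}, $A$ has the NSP of order $s-1\ge k$. If $k\le4$, then $\Gamma_k(A)>2=\max\{2,\sqrt k\}$, and Corollary~\ref{cor:uniform}(ii) applies.

Let $k\ge5$, so that $s\ge(2\sqrt k-1)^2\ge2k$. Let $x\ne0$ be $k$-sparse. The NSP ensures that $Ax\neq0$. Suppose that some $y\ne x$ satisfies $Ay=Ax$ and $r(y)\le r(x)$, and take $w$ from Lemma~\ref{lem:cost}.

If $\|w\|_\infty\le2$, then $\|w\|_1\le3k\le2(s-1)$ and \eqref{eq:dual} give $\|v\|_1\le2\|v\|_{(s-1)}$. This contradicts the NSP of order $s-1$. Hence
\begin{equation}\label{eq:budget}
\|w\|_\infty>2,\qquad\sum_i\chi(w_i)<(\sqrt k-\tfrac12)^2\le s/4 .
\end{equation}

Relabel the coordinates so that $z_1\ge\dots\ge z_n$. Sorting $w$ in nonincreasing order does not decrease $\sum_iw_iz_i$, so we may also assume that $w_1\ge\dots\ge w_n$. In particular, $z_1>0$ and $w_1>2$.

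Put $w_i'=\max\{w_i,\frac32\}$ for $i\le s$. Since $\|w\|_1\le3k\le\frac32s$, we have $\sum_{i\le s}(w_i'-w_i)\ge\sum_{i>s}w_i$. As $z$ is nonincreasing, it follows that
\begin{equation}\label{eq:wprime}
\|v\|_1\le\sum_{i=1}^nw_iz_i\le\sum_{i=1}^sw_i'z_i .
\end{equation}
For $i\le s$, set $q_i=w_i'$ if $w_i'>2$, and $q_i=2-w_i'$ otherwise. Then
\[
q_i\ge0,\qquad\max\{q_i,2-q_i\}=w_i',\qquad(q_i-\tfrac12)^2=\chi(w_i).
\]
By \eqref{eq:budget}, $\sum_{i\le s}q_i^2<\sum_{i\le s}q_i$. Increase $q_1$ until these two sums are equal. Because $q_1>2$ and $z_1>0$, inequality \eqref{eq:wprime} shows that the resulting vector satisfies
\[
\sum_{i=1}^s\max\{q_i,2-q_i\}\,|v_i|>\|v\|_1 .
\]
This contradicts \eqref{eq:lop}. Hence $x$ is the unique global minimizer.
\end{proof}

\begin{thebibliography}{9}

\bibitem{CDD}
A.~Cohen, W.~Dahmen, and R.~DeVore, \emph{Compressed sensing and best $k$-term approximation}, J. Amer. Math. Soc., 22 (2009), pp.~211--231.

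\bibitem{FR}
S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{GG}
A.~Yu. Garnaev and E.~D. Gluskin, \emph{On widths of the Euclidean ball}, Dokl. Akad. Nauk SSSR, 277 (1984), pp.~1048--1052.

\bibitem{K}
B.~S. Kashin, \emph{Diameters of some finite-dimensional sets and classes of smooth functions}, Izv. Akad. Nauk SSSR Ser. Mat., 41 (1977), pp.~334--351.

\bibitem{RWDL}
Y.~Rahimi, C.~Wang, H.~Dong, and Y.~Lou, \emph{A scale-invariant approach for sparse signal recovery}, SIAM J. Sci. Comput., 41 (2019), pp.~A3649--A3672; arXiv:1812.08852.

\bibitem{XNTW}
Y.~Xu, A.~Narayan, H.~Tran, and C.~G. Webster, \emph{Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing}, Appl. Comput. Harmon. Anal., 55 (2021), pp.~486--511; arXiv:2004.05873.

\bibitem{YEX}
P.~Yin, E.~Esser, and J.~Xin, \emph{Ratio and difference of $l_1$ and $l_2$ norms and sparse representation with coherent dictionaries}, Commun. Inf. Syst., 14 (2014), pp.~87--109.

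\bibitem{YH}
L.~Yu and N.~Huang, \emph{Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: Theory and algorithm}, arXiv:2605.25397, 2026.

\bibitem{ZY}
Z.~Zhou and J.~Yu, \emph{Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery}, arXiv:2010.03402, 2020.

\end{thebibliography}
\end{document}
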